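# A Short Proof of the Matching Theorem for Chessboard Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Henderson showed that the covariance matrices of chessboard copulas form exactly the interior of the set of covariance matrices of all copulas. We prove this in every dimension with one exact construction for each direction, using neither approximation nor convexity. A second short argument, with a single passage to the limit, covers atomless marginals with finite variances on grids that become arbitrarily fine.

## 1 Introduction

A chessboard distribution selects a cell from a finite grid and then draws the coordinates independently inside that cell. Such distributions are used in simulation when only the marginals and the covariances of a random vector are prescribed. They are easy to sample, and the cell probabilities can be found by linear programming. Uniform marginals are the central case, since prescribing the rank correlations of a vector with continuous marginals amounts to prescribing the covariances of its copula.

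Mackenzie (1994) studied chessboard copulas of maximum entropy, assuming that the covariances could be matched; see Kojadinovic and Martini (2025) for recent work of this kind, under the name *checkerboard copulas*. Which covariances can be matched was settled by Ghosh and Henderson (2002, 2004). We refer to their 2004 report as GH. Theorem 5 of GH says that, for uniform marginals, the answer is the interior of the set of feasible covariance matrices. Theorem 12 of GH, stated there without a full proof, extends this to marginals with densities and finite variances. The feasible set itself is delicate: for uniform marginals it includes every correlation matrix, after scaling, if and only if the dimension is at most nine (Devroye and Letac 2015, Wang and Zhang 2026).

The existing route to the theorem goes through approximation. One spreads the mass of a given distribution evenly over each cell and estimates the resulting covariance error. To remove the error, one approximates several matrices surrounding the target, shows that the target lies in the convex hull of the approximations, and mixes the corresponding chessboards on a common grid. (GH does not reprint this last step of the 2002 proof, and we describe it from memory.) For the converse, GH perturbs one covariance at a time and then invokes convexity of the feasible set.

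We choose the cell by tossing coins instead. This multiplies every covariance by the *same known constant*, so it suffices to divide the target by that constant beforehand. The error estimate, the surrounding matrices, the convex hull and the mixing all disappear. For the converse, one explicit density moves all the covariances at once.

The ingredients are classical.

- That a binomial count with a uniform success probability is uniform goes back to Bayes (1763). In each coordinate our randomization is the operator of Kantorovich (1930). The same beta-binomial relation, read from the discrete variable to the continuous one, underlies Bernstein copulas (Sancetta and Satchell 2004, Baker 2008). We have not seen it applied to the matching theorem.
- The perturbing densities are of Farlie–Gumbel–Morgenstern and Sarmanov type (Johnson and Kotz 1975, Sarmanov 1966).
- The idea of changing the distribution inside the cells comes from the proofs of Theorems 6 and 7 of GH.

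No result from these papers is assumed below.

Section 2 fixes notation and Section 3 gives the coin-tossing construction. Section 4 completes the proof for uniform marginals and draws two consequences. Section 5 treats general marginals.

## 2 Chessboard Copulas and Their Covariances

Fix $d\ge2$. Variances are determined by the marginals, so, as in GH, we identify a covariance matrix with its entries above the diagonal:
$$\operatorname{Cov}X=\big(\operatorname{Cov}(X_i,X_k)\big)_{i<k}\in\mathbb R^{d(d-1)/2}.$$
Sums, scalar multiples and interiors are taken in this space, and $\|A\|=\sum_{i<k}|A_{ik}|$. A *copula* is a distribution whose $d$ marginals are uniform on $(0,1]$. Let $\Omega$ be the set of covariance matrices of copulas, and $\Omega^\circ$ its interior.

**Definition 1** A *chessboard copula of size $n$* is the distribution of $(J+U)/n$, where each coordinate of the random vector $J$ is uniform on $\{0,\dots,n-1\}$, and $U$ is uniform on $(0,1]^d$ and independent of $J$.

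Here $J$ labels the cell and $U$ gives the position inside it. The requirement on $J$ is exactly the system of constraints (3) in GH.

Let $Z$ be any vector with uniform marginals that is independent of $J$. Each $J_i+Z_i$ is uniform on $(0,n]$, so $(J+Z)/n$ has uniform marginals. GH calls its distribution a *replicated copula*. By independence,
$$\operatorname{Cov}\frac{J+Z}{n}=\frac{\operatorname{Cov}J+\operatorname{Cov}Z}{n^2}.\tag{1}$$
Since $\operatorname{Cov}U=0$, the chessboard copula itself has covariance matrix $n^{-2}\operatorname{Cov}J$.

## 3 Constructing a Chessboard From Coin Tosses

The following construction turns any copula into a chessboard copula.

**Theorem 1** *If $\Lambda\in\Omega$ and $n\ge2$, then some chessboard copula of size $n$ has covariance matrix $(1-1/n)^2\Lambda$.*

**Proof:** Let $Y$ have uniform marginals and $\operatorname{Cov}Y=\Lambda$. Given $Y$, let $J_1,\dots,J_d$ be independent, with $J_i$ binomial with parameters $n-1$ and $Y_i$. Then
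$$P(J_i=j)=\int_0^1\binom{n-1}{j}y^j(1-y)^{n-1-j}\,dy=\frac1n,\qquad j=0,\dots,n-1,$$
so $J$ defines a chessboard copula. For $i\ne k$,
$$E[J_i\mid Y]=(n-1)Y_i,\qquad E[J_iJ_k\mid Y]=(n-1)^2Y_iY_k.$$
Hence $\operatorname{Cov}J=(n-1)^2\Lambda$, and (1) gives the claim. $\square$

**Example 1** Take $d=n=2$ and $Y_1=Y_2$, so that $\Lambda_{12}=1/12$. The construction tosses a coin with a uniformly distributed bias twice. Each diagonal cell receives mass $1/3$ and each other cell mass $1/6$. The resulting covariance is $1/48=\Lambda_{12}/4$.

## 4 Modeling Power of Chessboard Copulas

We can now prove Theorem 5 of GH.

**Theorem 2** *The set of covariance matrices of chessboard copulas is $\Omega^\circ$.*

**Proof:** Let $\Sigma\in\Omega^\circ$. For large $n$ the matrix $\Lambda=(1-1/n)^{-2}\Sigma$ belongs to $\Omega$, and Theorem 1 gives a chessboard copula with covariance matrix $\Sigma$.

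Conversely, let the chessboard vector $(J+U)/n$ have covariance matrix $\Sigma$. Given $A$ with $\|A\|\le1/36$, let $Z$ be independent of $J$, with density
$$1+36\sum_{i<k}A_{ik}(2z_i-1)(2z_k-1),\qquad z\in(0,1]^d.\tag{2}$$
The bound on $A$ makes (2) nonnegative. Since $\int_0^1(2z-1)\,dz=0$, it is a probability density with uniform marginals, and $(Z_i,Z_k)$ has density $1+36A_{ik}(2z_i-1)(2z_k-1)$. Since $\int_0^1z(2z-1)\,dz=1/6$, we get $\operatorname{Cov}Z=A$. By (1), $\Sigma+A/n^2\in\Omega$ for every such $A$, so $\Sigma\in\Omega^\circ$. $\square$

This completes the proof for uniform marginals. The rest of the section records consequences of the two constructions. The first is Theorem 6 of GH.

**Proposition 3** *Suppose that the absolutely continuous part of a copula has density at least $\phi>0$ almost everywhere on a nonempty open set. Then the covariance matrix of the copula lies in $\Omega^\circ$.*

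**Proof:** The open set contains a cube $v+\delta(0,1]^d$. The copula is therefore a nonnegative measure plus $\phi\delta^d$ times the distribution of $v+\delta U$. Replace $U$ by a vector with density (2). The marginals do not change, and the covariance matrix moves by $\phi\delta^{d+2}A$, where $A$ is arbitrary subject to $\|A\|\le1/36$. $\square$

The second concerns the size of the grid. Let $\Omega_n$ be the set of covariance matrices of chessboard copulas of size $n$.

**Theorem 4** *For every $n\ge2$,*
$$(1-1/n)^2\,\Omega\ \subseteq\ \Omega_n\ \subseteq\ (1-1/n^2)\,\Omega.$$
*Moreover, if $\varepsilon>0$ and $(1+\varepsilon)\Sigma\in\Omega$, then $\Sigma\in\Omega_n$ for every $n\ge2+2/\varepsilon$.*

The right inclusion is a restatement of Proposition 5.1 of Wang and Zhang (2026), and we repeat their argument.

**Proof:** The left inclusion is Theorem 1. For the right one, take independent copies $J^{(1)},J^{(2)},\dots$ of the cell label $J$ and put $W=\sum_{r\ge1}n^{-r}J^{(r)}$. Each $W_i$ has independent uniform base-$n$ digits and so is uniform. Also $\operatorname{Cov}W=(n^2-1)^{-1}\operatorname{Cov}J$, so $n^{-2}\operatorname{Cov}J=(1-1/n^2)\operatorname{Cov}W$.

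For the last claim, mixing a copula with the independence copula shows that $t\Omega\subseteq\Omega$ for $0\le t\le1$. If $n\ge2+2/\varepsilon$, then $(1-1/n)^2\ge1-2/n\ge(1+\varepsilon)^{-1}$. Thus $(1-1/n)^{-2}\Sigma\in\Omega$, and Theorem 1 applies. $\square$

Since $1-1/n^2<(1+1/n^2)^{-1}$, the right inclusion implies Theorem 7 of GH, the necessary condition $\Omega_n\subseteq(1+1/n^2)^{-1}\Omega$. The last claim adds a sufficient condition. It names a size, depending on $\varepsilon$ but not on $d$, at which the linear program of GH is certain to find an exact match. We do not claim that this size is optimal.

## 5 Chessboards With Other Marginals

Now let $\nu_1,\dots,\nu_d$ be atomless distributions with finite variances. This includes the marginals with densities considered in GH. In this section $\Omega$ is the set of covariance matrices of vectors with these marginals.

For each $n$, partition the range of each coordinate into finitely many intervals, possibly unbounded, and discard those of probability zero. We assume that the grids become fine in the following sense.

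> **(G)** For each $i$ and $\nu_i$-almost every $x$, the length of the interval of the $n$th partition that contains $x$ tends to $0$ as $n\to\infty$.

The grids in GH satisfy (G), because their bounded intervals shrink uniformly and their unbounded intervals recede to infinity. The partitions need not be nested.

For a cell $C=I_1\times\dots\times I_d$, let $\nu_C$ be the product of the conditional distributions $\nu_i(\cdot\mid I_i)$. A *chessboard distribution* is a mixture $\sum_Cq(C)\nu_C$ whose marginals are $\nu_1,\dots,\nu_d$. When densities exist, this is formula (16) of GH.

Let $m_{n,i}(x)$ be the conditional mean of $\nu_i$ on the interval containing $x$, and write $m_n(x)=(m_{n,i}(x_i))_{i\le d}$. If $X$ has marginals $\nu_1,\dots,\nu_d$, then the weights $q(C)=P(X\in C)$ define a chessboard distribution on the $n$th grid. Its means are $E\,m_{n,i}(X_i)$ and, by independence within cells, its mixed moments are $E\,m_{n,i}(X_i)m_{n,k}(X_k)$ for $i\ne k$. So its covariance matrix is
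$$\operatorname{Cov}m_n(X).\tag{3}$$

The coin tosses of Section 3 have no direct analogue for unbounded marginals, since an average of finitely many cell means is bounded. We therefore allow a small error and cancel it with a version of (2). The same version gives the converse.

**Proposition 5** *Let $\lambda_1,\dots,\lambda_d$ be distributions on $\mathbb R$. Let $h_i\in L^2(\lambda_i)$ have mean $\mu_i$, and suppose that $c_i=\int(h_i-\mu_i)^+\,d\lambda_i>0$. If $\sum_{i<k}|A_{ik}|/(c_ic_k)\le1$, then there is a vector $Z$ with marginals $\lambda_1,\dots,\lambda_d$ such that $\operatorname{Cov}(h_1(Z_1),\dots,h_d(Z_d))=A$.*

**Proof:** Put $s_i=\mathbf 1\{h_i>\mu_i\}-\lambda_i(h_i>\mu_i)$. Then $|s_i|\le1$, $\int s_i\,d\lambda_i=0$ and $\int h_is_i\,d\lambda_i=c_i$. Give $Z$ the nonnegative density
$$1+\sum_{i<k}\frac{A_{ik}}{c_ic_k}\,s_i(z_i)s_k(z_k)$$
with respect to $\lambda_1\times\dots\times\lambda_d$. Integrating out the other coordinates shows that $Z_i$ has distribution $\lambda_i$, and that $E\,h_i(Z_i)h_k(Z_k)=\mu_i\mu_k+A_{ik}$ for $i<k$. $\square$

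Our last result contains Theorem 12 of GH.

**Theorem 6** *Let the marginals be atomless with finite variances, and let the grids satisfy (G). Every chessboard distribution has its covariance matrix in $\Omega^\circ$. Conversely, every $\Sigma\in\Omega^\circ$ is the covariance matrix of a chessboard distribution on the $n$th grid, for all sufficiently large $n$.*

**Proof:** Given a chessboard distribution, pick a cell $C$ with $q(C)>0$. Apply Proposition 5 to the marginals of $\nu_C$, with $h_i(x)=x$. These marginals are atomless, so $c_i>0$ and every sufficiently small $A$ is allowed. Replacing $\nu_C$ by the distribution of $Z$ preserves the marginals and adds $q(C)A$ to the covariance matrix. That matrix therefore lies in $\Omega^\circ$.

For the converse, we first check that $m_{n,i}(x)\to x$ in $L^2(\nu_i)$. Let $b_{n,i}(x)$ be the point nearest to $0$ in the closure of the interval containing $x$. Then $|x-b_{n,i}(x)|\le|x|$, and $b_{n,i}(x)\to x$ almost everywhere by (G). On each interval the mean is the best constant approximation in mean square, so dominated convergence gives
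$$\int(x-m_{n,i}(x))^2\,d\nu_i\le\int(x-b_{n,i}(x))^2\,d\nu_i\longrightarrow0.\tag{4}$$

Let $\Sigma\in\Omega^\circ$. Choose $t\in(0,1)$ with $\Sigma/t\in\Omega$, and let $Y$ have the given marginals and $\operatorname{Cov}Y=\Sigma/t$. By (4),
$$A_n=\frac{\Sigma-t\operatorname{Cov}m_n(Y)}{1-t}\longrightarrow0.$$
In Proposition 5 take $\lambda_i=\nu_i$ and $h_i=m_{n,i}$, so that $\mu_i$ is the mean of $\nu_i$. By (4), the constants $c_i$ converge to $\int(x-\mu_i)^+\,d\nu_i>0$. Hence for every large $n$ there is a vector $Z$ with the given marginals and $\operatorname{Cov}m_n(Z)=A_n$.

Draw $X$ from the distribution of $Y$ with probability $t$, and from that of $Z$ otherwise. The three vectors have the same marginals, so
$$\operatorname{Cov}m_n(X)=t\operatorname{Cov}m_n(Y)+(1-t)A_n=\Sigma.$$
By (3), the cell probabilities of $X$ define the required chessboard distribution. $\square$

## References

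Baker, R. 2008. An order-statistics-based method for constructing multivariate distributions with fixed marginals. *Journal of Multivariate Analysis* 99, 2312–2327.

Bayes, T. 1763. An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London* 53, 370–418.

Devroye, L., and G. Letac. 2015. Copulas with prescribed correlation matrix. In *Séminaire de Probabilités XLVII*, Lecture Notes in Mathematics 2137, 585–601. Springer.

Ghosh, S., and S. G. Henderson. 2002. Chessboard distributions and random vectors with specified marginals and covariance matrix. *Operations Research* 50, 820–834.

Ghosh, S., and S. G. Henderson. 2004. Modeling random vectors using chessboard distributions. Technical Report 1403, School of Operations Research and Industrial Engineering, Cornell University.

Johnson, N. L., and S. Kotz. 1975. On some generalized Farlie–Gumbel–Morgenstern distributions. *Communications in Statistics* 4, 415–427.

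Kantorovich, L. V. 1930. Sur certains développements suivant les polynômes de la forme de S. Bernstein, I, II. *Comptes Rendus de l'Académie des Sciences de l'URSS*, 563–568, 595–600.

Kojadinovic, I., and T. Martini. 2025. An iterated $I$-projection procedure for solving the generalized minimum information checkerboard copula problem. arXiv:2509.02829.

Mackenzie, G. R. 1994. *Approximately Maximum-Entropy Multivariate Distributions with Specified Marginals and Pairwise Correlations*. Ph.D. thesis, University of Oregon.

Sancetta, A., and S. Satchell. 2004. The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory* 20, 535–562.

Sarmanov, O. V. 1966. Generalized normal correlation and two-dimensional Fréchet classes. *Soviet Mathematics Doklady* 7, 596–599.

Wang, R., and Z. Zhang. 2026. The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.
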